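# Solving the Robust Matrix Completion Problem When Almost Every Equation Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an incoherent $n\times n$ matrix of low rank from a fraction $p$ of its entries. Only a fraction $q$ of the observed entries are correct, and the others carry independent errors from an unknown symmetric law. Existing guarantees need $pq^2n\gtrsim1$, which means $\sqrt n$ correct entries per row under full observation. Algorithmically, we alternate between learning the law of the residuals at a shrinking resolution and thresholding singular values. Theoretically, we show that the iteration converges linearly as long as a smoothed Fisher information of the error law stays large enough. For every unimodal error density this gives exact recovery when $pq^{4/3}n\gtrsim1$, up to factors depending on rank and incoherence and logarithmic factors. Thus about $n^{1/4}$ correct entries per row suffice. The exponent $4/3$ is optimal among estimators that are stable under noise, and nuclear norm programs with an even convex entrywise loss cannot improve on the exponent $2$.

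## 1 Introduction

*Robust matrix completion* (RMC) asks for a low rank matrix $L_*$, given the entries of a corrupted copy $M$ on a set $\Omega$. Without corruption this is matrix completion (MC), and with all entries observed it is robust principal component analysis (RPCA). Cai and Li (2020) read RMC as a system of equations for the factors of $L_*$,

$$x_i^{\rm T}y_j=M_{ij},\qquad (i,j)\in\Omega, \tag{1}$$

an unknown part of which is false. They alternate between solving (1) by least squares and deleting the equations with the largest residuals. This reading suggests a basic question: *how few of the equations need to be true?*

Let $p$ be the sampling rate, $r$ the rank and $\mu$ the incoherence. When all equations are true, the optimal rate is $p\asymp\mu r\log n/n$ (Hariri, 2026; Yan et al., 2026). When an adversary places the errors, convex and nonconvex methods tolerate a fraction of order $1/(\mu r)$ in each row and column (Chandrasekaran et al., 2011; Netrapalli et al., 2014; Cherapanamjeri et al., 2017). Randomly placed errors may fill a constant fraction of the entries (Candès et al., 2011).

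If the errors also have random signs, they may form a large majority (Ganesh et al., 2010). Write $q$ for the fraction of correct entries. Chen et al. (2013) proved that a convex program succeeds when $pq^2n$ exceeds a factor depending on rank, incoherence and $\log n$. The same power of $q$ governs the mean squared error bounds of d'Orsi et al. (2021). To our knowledge, no polynomial-time guarantee for general rank goes below this $q^2$ law. For $p=1$ it demands $\sqrt n$ true equations per row, although a row has only $r$ unknowns.

**Contribution.** We show that the $q^2$ law fails to be the limit for the usual error distributions, and we identify the quantity that replaces it. The errors are assumed independent with a common symmetric law $P$, which the algorithm does not know.

First, we give a single polynomial-time algorithm that converges linearly for every such $P$, down to a scale determined by a smoothed Fisher information of $P$ (Theorem 2). No moment or density is required, the condition number is arbitrary, and sparse adversarial errors may be present as well.

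Second, we compute this information and obtain exact recovery under the conditions below (Theorems 3 and 4). Powers of $\mu r$ and logarithms are suppressed.

| Density of the nonzero errors | Sufficient condition | Correct entries per row for $p=1$ |
|---|---|---|
| symmetric | $pq^2n\gtrsim1$ | $n^{1/2}$ |
| symmetric unimodal (Gaussian, Laplace, Cauchy, …) | $pq^{4/3}n\gtrsim1$ | $n^{1/4}$ |
| uniform, as in the experiments of Cai and Li | $pqn\gtrsim1$ | $1$ |

Third, we prove matching lower bounds. For each symmetric unimodal $P$, the sensitivity of the algorithm to additional Gaussian noise is optimal up to logarithms once its sampling condition holds, even against estimators that know $P$ (Theorems 5 and 6). Convex programs of the standard form fail below the $q^2$ law in this same model (Theorem 7).

Several ingredients come from elsewhere.

- Estimating the score of an unknown symmetric law goes back to Stone (1975). Gupta et al. (2023) analyzed its Gaussian-smoothed version for a scalar location.
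- The exponent $1/4$ appears in scalar mean estimation with unknown variances (Liang and Yuan, 2020; Compton and Valiant, 2024). We also recall, without having checked it, a recent extension to linear regression by Compton and Schramm.
- One entrywise score transform before an SVD is used, for regular noise densities, by Perry et al. (2018) and Montanari et al. (2018).
- The infimum of the smoothed information over all scales is equivalent to the message passing threshold for Gaussian compressed sensing with a known prior (Donoho et al., 2013).
- Iterating a truncated SVD on fresh samples follows Jain and Netrapalli (2015).

Section 2 develops the algorithm and Section 3 states its guarantees. Section 4 gives the lower bounds and Section 5 concludes. All proofs are in the supplementary sections.

**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, $\|A\|_{\max}$ for the largest absolute entry, and $\|A\|_{2,\infty}$ for the largest row norm. The map $\Pi_\Omega$ sets the entries outside $\Omega$ to zero, and $\mathcal T_\tau$ sets the singular values below $\tau$ to zero. A *line* is a row or a column. The standard Gaussian density is $\phi$, and $\ell=\log n$ with $n\ge3$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A law is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$.

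## 2 Algorithm

We first explain how the $q^2$ law can be beaten, and then state the algorithm.

### 2.1 Problem reformulation, difficulty and solution

Let $M=L_*+S_*+\Xi\in\mathbb R^{n\times n}$, where $L_*=U_*\Sigma_*V_*^{\rm T}$ is a compact SVD of rank $r\ge1$. We make the following assumptions.

- **(A1)** $\|U_*\|_{2,\infty}$ and $\|V_*\|_{2,\infty}$ are at most $\alpha:=\sqrt{\mu r/n}$.
- **(A2)** $S_*$ is a fixed matrix with at most $\varrho n$ nonzero entries in each line.
- **(A3)** Each position belongs to $\Omega$ independently with probability $p$.
- **(A4)** The entries of $\Xi$ are i.i.d. with a symmetric law $P$, independent of $\Omega$.

The main case is $S_*=0$ and $P=q\delta_0+(1-q)Q$ with $q$ very small.

**Two weak signals.** The following calculation is only motivation. Take $p=1$ and $Q=N(0,1)$, and suppose that the current estimate has entrywise error about $w<1$. In one row, the signs of all residuals have a bias of order $wn$ and fluctuate by $\sqrt n$. They improve the estimate until $w\approx n^{-1/2}$.

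At that point about $\sqrt n$ false equations have residuals of order $w$. They can far outnumber the $qn$ true ones, so deleting large residuals does not isolate the true equations. However, the false residuals are spread almost evenly over the window, and their contribution to an odd statistic fluctuates by only $n^{1/4}$. The true equations all point towards $L_*$. They become visible once $qn\gg n^{1/4}$, and they become more visible as $w$ shrinks.

**One measure of progress.** Let $f$ be the density of $\xi/w+G$, where $\xi\sim P$ and $G\sim N(0,1)$ are independent. Define

$$J_P(w)=\int\frac{f'^2}{f},\qquad J_{P,n}(w)=\int\frac{f'^2}{f+1/n},\qquad J_*(P)=\inf_{w>0}J_P(w). \tag{2}$$

The Cauchy–Schwarz inequality gives $J_{P,n}\le J_P\le1$. The number $J_P(w)$ measures the information in one equation about a shift of size $w$, and it accounts for both signals. The regularized version $J_{P,n}$ discounts features of $P$ that are too rare to learn. At each scale we estimate $f$ from the residuals and apply the resulting score function to fresh residuals.

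### 2.2 Algorithm details

Fix a sufficiently small absolute constant $\epsilon>0$. Given a number of rounds $T$, put

$$p_0=\frac{\epsilon^2p}{2T},\qquad K=\frac{\ell^{3/2}}{\epsilon^2},\qquad \theta=\frac{K^2(\mu r)^2\ell}{\epsilon^4p_0n}+\frac{\mu r\varrho\,\ell^2}{\epsilon^4}. \tag{3}$$

Thus $\theta\asymp(\mu r)^2T\ell^4/(pn)+\mu r\varrho\,\ell^2$.

**Algorithm 1** (RMC via learned scores)

*Input:* $\Pi_\Omega(M)$, $\Omega$, $p$, the bounds $\mu r$ and $\varrho$, a bound $\nu_0\ge\|L_*\|$, and $T$.

1. Independently assign each observed position to one of $\Omega_1,\dots,\Omega_{2T}$, each with probability $p_0/p$, and otherwise leave it unassigned. Set $X_0=0$.
2. For $t=0,\dots,T-1$:
   - (a) Set $\nu_t=2^{-t}\nu_0$, $w_t=K\alpha^2\nu_t$ and $R=(M-X_t)/w_t$.
   - (b) Form the density estimate
   $$\hat f(x)=\frac1{2|\Omega_{2t+1}|}\sum_{(i,j)\in\Omega_{2t+1}}\big[\phi(x-R_{ij})+\phi(x+R_{ij})\big].$$
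   - (c) Set $\hat\psi=-\hat f'/(\hat f+1/n)$ and $\hat J=\int\hat f'^2/(\hat f+1/n)$. If the batch is empty or $\hat J<\theta$, return $X_t$.
   - (d) With fresh standard Gaussians $G_{ij}$, and with $\hat\psi$ applied entrywise, set
   $$Y=X_t+\frac{w_t}{p_0\hat J}\,\Pi_{\Omega_{2t+2}}\big(\hat\psi(R+G)\big),\qquad X_{t+1}=\mathcal T_{\sqrt\epsilon\,\nu_t}(Y).$$
3. Return $X_T$.

**Selecting the true equations.** For an exact answer we append a *final step*. Keep the positions of $\Omega$ where $|M-X_T|\le\nu_T:=2^{-T}\nu_0$, and return the matrix of least nuclear norm that agrees with $M$ there.

**Computational complexity.** A round needs a one-dimensional kernel estimate, one quadrature, and a truncated SVD of a low rank plus sparse matrix. Relative accuracy $\epsilon^2$ in $\hat J$ is enough. The cost is polynomial in $n$ and $T$, and the final step is one convex program. Neither $P$ nor $q$ is an input.

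## 3 Convergence

We begin with the simplest consequence of the analysis, for RPCA, and then give the general results.

### 3.1 Full observation case

**Theorem 1.** *Assume (A1) and (A4), with $p=1$, $\varrho=0$ and $P=q\delta_0+(1-q)Q$. Let $Q$ have a symmetric unimodal density bounded by $n^{10}/\nu_0$. If*

$$qn\ \ge\ C(\mu r)^{3/2}\,n^{1/4}\log^{15/4}n,$$

*then Algorithm 1 with $T=\lceil21\log_2n\rceil$, followed by the final step, returns $L_*$ with probability at least $1-Cn^{-c}$.*

**Example 1.** Let $L_*$ be the all-ones matrix. Add a standard Gaussian error to each entry with probability $1-n^{-0.7}$. For large $n$, Theorem 1 recovers $L_*$ from the roughly $n^{0.3}$ untouched entries in each row. By Theorem 7 below, principal component pursuit fails for every value of its tuning parameter.

### 3.2 Partial observation case

The next theorem is the main result.

**Theorem 2.** *Assume (A1)–(A4). With probability at least $1-n^{-9}$, every iterate computed by Algorithm 1 satisfies*

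$$\operatorname{rank}X_t\le r,\qquad\|X_t-L_*\|\le2^{-t}\nu_0,\qquad\|X_t-L_*\|_{\max}\le\frac{\mu r}{n}\,2^{-t}\nu_0,$$

*and the algorithm stops at a round $t<T$ only if $J_{P,n}(w_t)<3\theta$.*

It remains to bound the information at all scales.

**Theorem 3.** *Let $P=q\delta_0+(1-q)Q$ with $Q$ symmetric and $q\ge10/n$. For every $w>0$:*

- *(a) $J_{P,n}(w)\ge cq^2$.*
- *(b) If $Q$ is unimodal, then $J_{P,n}(w)\ge cq^{4/3}$.*
- *(c) If $Q$ is uniform on an interval, then $J_{P,n}(w)\ge cq$.*

*In the other direction:*

- *(d) If $Q$ is a nondegenerate Gaussian, then $J_*(P)\le Cq^{4/3}$.*
- *(e) The discrete Gaussian law on $\mathbb Z$ with parameter $s\ge2$ has an atom $q\asymp1/s$ at zero and satisfies $J_*(P)\le Cq^2\log(1/q)$.*

**Theorem 4.** *Assume (A1)–(A4) with $\varrho=0$ and $P=q\delta_0+(1-q)Q$, where $Q$ has a density bounded by $\beta$. Let $2^T\ge\nu_0\beta n^{11}$. Put $a=2$ in general, $a=4/3$ if $Q$ is unimodal, and $a=1$ if $Q$ is uniform. If*

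$$p\,q^{a}\,n\ \ge\ C(\mu r)^2\,T\log^4n,$$

*then Algorithm 1, followed by the final step, returns $L_*$ with probability at least $1-Cn^{-c}$.*

**Remark 1.** Chen et al. (2013) allow arbitrary error magnitudes, whereas (A4) requires a common law. That law may be a scale mixture, so independently drawn error scales are covered. Their bound is linear in $r$ under a joint incoherence condition on $U_*V_*^{\rm T}$. Under (A1) alone it also carries the factor $(\mu r)^2$.

The true equations need not hold exactly.

**Theorem 5.** *Assume (A1)–(A4) with $\varrho=0$ and $P=P_0*N(0,\sigma^2)$, where $P_0$ is symmetric unimodal and $J_*(P_0)\ge8\theta$. With probability at least $1-n^{-9}$, the output $X$ of Algorithm 1 satisfies*

$$\frac{\|X-L_*\|_F^2}{n^2}\ \le\ C\,T\log n\cdot\frac{\sigma^2r}{pn\,J_*(P_0)}+\frac{2r\nu_0^2}{4^Tn^2}.$$

## 4 Lower Bounds

The first bound applies to every estimator, with no limit on its running time.

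**Theorem 6.** *Let $r$ divide $n$, let $P_0$ be any symmetric law, and let $\sigma>0$. Assume (A3) and (A4) with $P=P_0*N(0,\sigma^2)$ and $S_*=0$. Put*

$$\Delta^2=\frac{\sigma^2r}{pn\,J_{P_0}(\sigma)}.$$

*For every estimator $X$ there is a rank-$r$ matrix $L_*$, satisfying (A1) with $\mu=3$ and $\|L_*\|\le16n\Delta$, such that $n^{-2}\|X-L_*\|_F^2\ge\Delta^2/4$ with probability at least $1/160$.*

**Remark 2.** Choose $\sigma$ so that $J_{P_0}(\sigma)$ is close to $J_*(P_0)$. For these matrices $T=O(\log n)$ rounds suffice, so Theorems 5 and 6 differ by a factor $O(\log^2n)$. The effective number of observations per row is therefore $pnJ_*(P_0)$, for each unimodal law separately.

Call an estimator *stable* if, for every $\sigma>0$, its mean squared entrywise error is $O(\sigma^2)$ with high probability. Theorem 6 shows that stability requires $pnJ_*(P_0)\gtrsim r$. For Gaussian outliers this reads $pq^{4/3}n\gtrsim r$, by Theorem 3(d). By Theorem 3(e), the exponent $2$ cannot be improved for stable recovery if unimodality is dropped.

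The second bound shows that the gain over convex relaxation is not an artifact of earlier analyses.

**Theorem 7.** *Let $L_*$ be the all-ones matrix and $S_*=0$. Assume (A3) and (A4) with $P=q\delta_0+(1-q)Q$ and $Q$ atomless. Suppose that $pn\ge C$ and $pq^2n\le c$. For any even convex $h:\mathbb R\to\mathbb R$, with probability at least $1-e^{-cn}$ the matrix $L_*$ does not minimize*

$$\|X\|_*+\sum_{(i,j)\in\Omega}h(M_{ij}-X_{ij}).$$

*For $h(x)=\lambda|x|$, the failure holds simultaneously for all $\lambda>0$.*

## 5 Conclusion

The number of true equations needed for stable recovery depends on the law of the false ones, through a smoothed Fisher information. One algorithm attains this dependence for all symmetric unimodal laws without knowing the law. It lowers the requirement for exact recovery from about $\sqrt n$ to about $n^{1/4}$ correct entries per row.

The result has limits. The analysis splits the sample, its constants are not optimized, and we report no experiments. The sampling condition has $(\mu r)^2$ where the lower bound has $r$. Error laws that vary adversarially from entry to entry are not covered. Finally, Theorem 6 does not constrain unstable methods that exploit infinitely precise data, and we claim no computational lower bound for them.

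# Supplementary Materials

## 6 Preliminary lemmas

If $\theta>1$, Algorithm 1 stops at once and Theorem 2 is immediate. We therefore assume $\theta\le1$. By (3), this implies

$$n\ge p_0n\ge\epsilon^{-4}(\mu r)^2\ell,\qquad T\le n,\qquad\varrho\ell\le\epsilon^4\theta. \tag{4}$$

In particular $n$ is large. Until the end of Section 7.1, the constants $C$ do not depend on $\epsilon$.

**Lemma 1** (matrix Bernstein; Tropp, 2015, Theorem 6.1.1). *Let $A_k$ be independent, centered, real or complex $d_1\times d_2$ matrices with $d_1+d_2\le4n$ and $\|A_k\|\le b$. Suppose that $\|\sum\mathbb EA_kA_k^*\|$ and $\|\sum\mathbb EA_k^*A_k\|$ are at most $v$. Then $\|\sum A_k\|\le C(\sqrt{v\ell}+b\ell)$ with probability at least $1-n^{-20}$.*

The next lemma follows the method of Jiang and Zhang (2009).

**Lemma 2.** *Let $f$ be the convolution of a probability law with $\phi$. Put $F=f+1/n$ and $|h|_f^2=\int h^2/F$. Then*

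$$|f'|\le f\sqrt{2\log(1/f)}\le\sqrt{2\ell}\,F,\qquad|f''|_f\le9\ell^{3/2}|f'|_f+1/n. \tag{5}$$

*Consequently, for $|z|\le1/K$,*

$$F(\cdot-z)\le(1+C\epsilon^2)F,\qquad|f'(\cdot-z)-f'|_f\le2|z|\,|f''|_f. \tag{6}$$

*Proof.* Write $f(x)=\mathbb E\phi(x-\xi)$. Then $f'(x)/f(x)$ is the posterior mean of $\xi-x$. By Jensen's inequality, $\exp((f'/f)^2/2)$ is at most the posterior mean of $e^{(\xi-x)^2/2}$, which equals $1/(\sqrt{2\pi}f)$. This gives the first inequality. The second is clear when $f\ge1/n$. When $f<1/n$ it holds because $u\sqrt{\log(1/u)}$ increases on $(0,1/n]$.

Let $a_j=|f^{(j)}|_f>0$. Then $a_j^2\le n\int(\phi^{(j)})^2\le n\,j!$. For $j\ge2$, integration by parts gives

$$a_j^2=-\int f^{(j-1)}\Big(\frac{f^{(j+1)}}F-\frac{f^{(j)}f'}{F^2}\Big)\le a_{j-1}\big(a_{j+1}+\sqrt{2\ell}\,a_j\big).$$

Hence $a_{j+1}/a_j\ge a_j/a_{j-1}-\sqrt{2\ell}$. Put $k=\lceil2\ell\rceil$. If $a_2/a_1\le2k\sqrt{2\ell}$, then (5) holds. Otherwise each of the next $k$ ratios is at least $k\sqrt{2\ell}$, so

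$$a_2\le\frac{\sqrt{n\,(k+2)!}}{(k\sqrt{2\ell})^k}\le\sqrt n\,e^{-k}\le1/n.$$

This proves (5). The first part of (6) follows from $|(\log F)'|\le\sqrt{2\ell}$. The second follows by writing the difference as an integral of shifts of $f''$ and using the first part. ∎

**Lemma 3** (learning the score). *Fix $w>0$, let $f$ be as in (2), and put $J=J_{P,n}(w)$. Suppose that step (b) of Algorithm 1 uses two groups of residuals:*

- *$N_0\ge p_0n^2/4$ values $z_k+\xi_k/w$, with fixed $|z_k|\le1/K$ and independent $\xi_k\sim P$;*
- *arbitrary further values, forming a fraction $\gamma\le C\epsilon^2\theta/\ell$ of the total.*

*With probability at least $1-n^{-12}$, we have $\hat J\ge(J-\theta)/2$, and the following holds whenever $\hat J\ge\theta$. The function $g(z)=\int\hat\psi(x)f(x-z)\,dx$ satisfies, for $|z|\le1/K$,*

$$|g'(0)-\hat J|\le C\epsilon^2\hat J,\qquad|g(z)-g'(0)z|\le C\ell^{3/2}z^2\hat J,\qquad\int\hat\psi^2f(\cdot-z)\le4\hat J. \tag{7}$$

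*In all cases $|\hat\psi|\le\sqrt{2\ell}$.*

*Proof.* The last claim is (5) applied to $\hat f$. Write $\hat f=(1-\gamma)f_1+\gamma h$, where $f_1$ and $h$ are the kernel estimates from the two groups. We first show that

$$|f_1-f|\le C\epsilon^2F,\qquad|f_1'-f'|_f\le C\epsilon^2(\sqrt J+\sqrt\theta). \tag{8}$$

Represent the $\xi_k$ as a monotone function of independent uniform variables. Apply Lemma 1 to all subintervals of $[0,1]$ with endpoints in $N_0^{-1}\mathbb Z$. It follows that the empirical law $\hat P$ of the $\xi_k$ satisfies, for every interval $I$,

$$|\hat P(I)-P(I)|\le\epsilon^2P(I)+\frac{C\ell}{\epsilon^2N_0}\le\epsilon^2P(I)+\frac{C\epsilon^2}n.$$

Let $f_0$ be the estimate $f_1$ with every $z_k$ replaced by zero. The superlevel sets of $\phi$ are intervals and $P$ is symmetric, so $|f_0-f|\le C\epsilon^2F$. Applying (6) to each Gaussian bump gives $|f_1-f_0|\le C\epsilon^2(f_0+1/n)$. This proves the first half of (8).

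The mean $\mathbb Ef_1'$ is an average of the functions $f'(\cdot\pm z_k)$. By (5) and (6), its distance from $f'$ in the norm $|\cdot|_f$ is at most $C\epsilon^2(\sqrt J+1/n)$. Also, $f_1'$ is an average of $N_0$ independent Hilbert space elements of norm at most $\sqrt n$. Its expected distance from its mean is thus at most $\sqrt{n/N_0}$. By the bounded differences inequality, that distance is at most $C\sqrt{n\ell/N_0}\le C\epsilon^2\sqrt\theta$ with probability at least $1-n^{-20}$. Since $1/n\le\sqrt\theta$, (8) follows.

Because $\gamma\le C\epsilon^2$, (8) also holds for $f_2=(1-\gamma)f_1$. Put $\hat F=\hat f+1/n$ and $\psi=-f'/F$. We use the pointwise inequality $\hat f'^2/\hat F\ge-2\psi\hat f'-\psi^2\hat F$, together with $|\psi|\le\sqrt{2\ell}$ and $\int|h'|\le1$. This gives

$$\hat J\ge2J-C\epsilon^2(J+\theta)-2\gamma\sqrt{2\ell}-(1+C\epsilon^2)J-2\gamma\ell\ge(J-\theta)/2.$$

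Now suppose that $\hat J\ge\theta$, so that $J\le3\hat J$. By (8), $\hat F\ge F/2$, and therefore $\int\hat\psi^2F\le2\hat J$. With (6), this gives the third bound in (7).

Next, $\hat J=-\int\hat\psi\hat f'$ and $g'(z)=-\int\hat\psi f'(\cdot-z)$. By Cauchy–Schwarz,

$$|g'(0)-\hat J|\le\sqrt{2\hat J}\,|f_2'-f'|_f+\gamma\sqrt{2\ell}\le C\epsilon^2\hat J,$$

$$|g'(z)-g'(0)|\le\sqrt{2\hat J}\cdot2|z|\,|f''|_f\le C\ell^{3/2}|z|\hat J.$$

Finally $g(0)=0$, because $\hat\psi$ is odd and $f$ is even. Integrating the last display completes (7). ∎

To track the error we use the factorization norm

$$\gamma_2(Z)=\inf_{Z=AB^{\rm T}}\|A\|_{2,\infty}\|B\|_{2,\infty}.$$

It satisfies $\|Z\|_{\max}\le\gamma_2(Z)$. It also satisfies Schur's bound $\|D\circ Z\|\le\|D\|\,\gamma_2(Z)$ for entrywise products.

**Definition 1.** A matrix $Z$ is *$\nu$-small* if:

- $\|Z\|\le\nu$ and $\gamma_2(Z)\le\alpha^2\nu$;
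- every line of $Z$ has Euclidean norm at most $\alpha\nu$;
- every row of $Z(I-V_*V_*^{\rm T})$ and of $Z^{\rm T}(I-U_*U_*^{\rm T})$ has norm at most $\epsilon\alpha\nu$.

The last condition will handle the dependence created by using disjoint batches. The eigenvector expansion in the next proof follows Netrapalli et al. (2014).

**Lemma 4** (one thresholding step). *Let $E=N+B+B'$, with $B$ and $B'$ deterministic. Suppose that:*

- *$N$ has independent centered entries bounded by $b$, their variances sum to at most $v$ along each line, and $\sqrt{v\ell}+b\ell\le C\epsilon^2\nu$;*
- *$\|B\|\le C\epsilon^2\nu$, and every line of $B$ has Euclidean norm at most $C\epsilon\alpha\nu$;*
- *every line of $B'$ has $\ell_1$ norm at most $C\epsilon^2\nu$.*

*If $\epsilon$ is small enough, then with probability at least $1-n^{-12}$ the matrix $X=\mathcal T_{\sqrt\epsilon\,\nu}(L_*+E)$ has rank at most $r$, and $L_*-X$ is $(\nu/2)$-small.*

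*Proof.* Set

$$\mathcal L=\begin{bmatrix}0&L_*\\L_*^{\rm T}&0\end{bmatrix},\quad H=\begin{bmatrix}0&E\\E^{\rm T}&0\end{bmatrix},\quad\mathcal U=\begin{bmatrix}U_*&0\\0&V_*\end{bmatrix},\quad\rho=\epsilon\nu,\quad\tau=\sqrt\epsilon\,\nu.$$

By Lemma 1 and the Schur test, we may assume $\|H\|\le C\epsilon^2\nu\le\rho/4$. Weyl's inequality then gives $\operatorname{rank}X\le r$ and $\|X-L_*\|\le\tau+\|H\|\le2\tau$.

*Step 1: the matrices $H^k\mathcal U$ have small rows.* We claim that

$$\|H^k\mathcal U\|_{2,\infty}\le C\alpha\rho^k\qquad\text{for all }k\ge0. \tag{9}$$

Fix a complex $z$ with $|z|=\rho$. Let $A=z(z-H)^{-1}\mathcal U$, with rows $A_i$. Let $H^{(i)}$ be $H$ without its $i$th row and column, and let $h_i$ be the removed column without its zero diagonal entry. The subscript $-i$ deletes row $i$. Put

$$\mathcal G_i=(z-H^{(i)})^{-1},\qquad A^{(i)}=z\mathcal G_i\mathcal U_{-i}.$$

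The equation $(z-H)A=z\mathcal U$ gives

$$A_{-i}=A^{(i)}+\mathcal G_ih_iA_i,\qquad(z-h_i^{\rm T}\mathcal G_ih_i)A_i=z\mathcal U_i+h_i^{\rm T}A^{(i)}.$$

We have $\|\mathcal G_i\|\le4/(3\rho)$ and $\|h_i\|\le\rho/4$. It follows that

$$\|A^{(i)}\|\le\tfrac43,\qquad\|A^{(i)}\|_{2,\infty}\le\tfrac43\|A\|_{2,\infty},\qquad\tfrac{11}{12}\|A_i\|\le\alpha+\|h_i^{\rm T}A^{(i)}\|/\rho.$$

Split $h_i$ according to $E=N+B+B'$, and bound the three contributions to $\|h_i^{\rm T}A^{(i)}\|$.

- The part from $B$ contributes at most $C\alpha\rho$.
- The part from $B'$ contributes at most $C\epsilon\rho\|A^{(i)}\|_{2,\infty}$.
- The part from $N$ is independent of $H^{(i)}$. Conditionally on any $H^{(i)}$ of norm at most $\rho/4$, Lemma 1 bounds it by $C\epsilon\rho\|A^{(i)}\|_{2,\infty}$.

After a union bound over $i$, we obtain $\|A\|_{2,\infty}\le C\alpha+C\epsilon\|A\|_{2,\infty}$. Hence $\|A\|_{2,\infty}\le C\alpha$.

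Apply this at $n$ equally spaced points of the circle $|z|=\rho$. Since $\|dA/dz\|\le C/\rho$ and $1/n\le\alpha$, the bound extends to the whole circle. As $A=\sum_{k\ge0}z^{-k}H^k\mathcal U$, Cauchy's formula gives (9).

*Step 2: expansion of the error.* Let the diagonal matrix $\Lambda$ contain the eigenvalues of $\mathcal L+H$ of modulus at least $\tau$. Let $W$ contain the corresponding orthonormal eigenvectors; both may be empty. The off-diagonal blocks of $W\Lambda W^{\rm T}$ are $X$ and $X^{\rm T}$.

Put $\Gamma=\mathcal U^{\rm T}\mathcal LW\Lambda^{-1}$. The equation $W\Lambda=\mathcal LW+HW$ gives $\mathcal U\Gamma=W-HW\Lambda^{-1}$. Thus $\|\Gamma\|\le2$, and iterating yields $W=\sum_kH^k\mathcal U\Gamma\Lambda^{-k}$. Therefore

$$W\Lambda W^{\rm T}-\mathcal L=\sum_{k,l\ge0}(H^k\mathcal U)\,C_{kl}\,(H^l\mathcal U)^{\rm T}, \tag{10}$$

where $C_{kl}=\Gamma\Lambda^{1-k-l}\Gamma^{\rm T}$ for $k+l\ge1$, and

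$$\mathcal UC_{00}\mathcal U^{\rm T}=(W\Lambda W^{\rm T}-\mathcal L)-HWW^{\rm T}-WW^{\rm T}H+HW\Lambda^{-1}W^{\rm T}H.$$

In every case $\|C_{kl}\|\le4\tau^{1-k-l}$.

We now sum geometric series in (10). Using (9) on both sides bounds the $\gamma_2$ norm by $C\alpha^2\tau$. Using (9) on the left and $\|H^l\mathcal U\|\le\|H\|^l$ on the right bounds each row by $C\alpha\tau$. Right multiplication by $I-\mathcal U\mathcal U^{\rm T}$ removes the terms with $l=0$, and leaves rows of norm at most $C\alpha\|H\|\le C\epsilon^2\alpha\nu$. For small $\epsilon$, these are the conditions of Definition 1 at level $\nu/2$. ∎

## 7 Proofs of the main theorems

### 7.1 Proof of Theorem 2

Let $\Phi$ be the support of $S_*$. For $s\le2T$, put $D_s=\Omega_1\cup\dots\cup\Omega_s$. This is a Bernoulli sample of density $sp_0\le\epsilon^2$. By Lemma 1 and (4), the following hold for all $s$, with probability at least $1-n^{-12}$.

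1. The indicator matrix of $D_s$ is within $C\sqrt{n\ell}$ of $sp_0\mathbf 1\mathbf 1^{\rm T}$ in spectral norm.
2. For each $i$, the rows of $V_*$ indexed by $\{j:(i,j)\in D_s\}$ form a matrix of squared norm at most $C(\epsilon^2+\alpha^2\ell)\le C\epsilon^2$. The analogous bound holds for $U_*$ and each column.
3. $|\Omega_s\setminus\Phi|\ge p_0n^2/4$ and $|\Omega_s\cap\Phi|\le C(\varrho p_0n^2+\ell)$.

We prove by induction that $Z=L_*-X_t$ is $\nu_t$-small. For $t=0$ this follows from (A1). Assume it for round $t$, and abbreviate $\nu=\nu_t$ and $w=w_t$. In each conditional argument below, properties 1–3 are used only for batches already revealed.

**The score.** Condition on the earlier rounds and on the positions in $\Omega_{2t+1}$. The entries of $\Xi$ at these positions are still independent with law $P$. Moreover, $|Z_{ij}|/w\le1/K$. By property 3 and (4), Lemma 3 applies.

If the algorithm stops, then $(J_{P,n}(w)-\theta)/2\le\hat J<\theta$, as required. Otherwise $\hat J\ge\theta$ and (7) holds. We can then write

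$$\frac w{\hat J}\,g(Z_{ij}/w)=\kappa Z_{ij}+\Psi_{ij},\qquad|\kappa-1|\le C\epsilon^2,\qquad|\Psi_{ij}|\le\frac{C\epsilon^2Z_{ij}^2}{\alpha^2\nu}. \tag{11}$$

Now condition also on the values in $\Omega_{2t+1}$. Put $D=D_{2t+1}$ and $\pi=(2t+1)p_0$. Each position outside $D$ belongs to $\Omega_{2t+2}$ independently with probability $p_0/(1-\pi)$, and its noise is fresh. Hence $N=Y-\mathbb EY$ has independent entries, where the expectation is conditional. We have $Y=L_*+N+B+B'$, where

$$B=(\kappa-1)Z-\frac\kappa{1-\pi}\big(\Pi_D(Z)-\pi Z\big)+\frac1{1-\pi}\Pi_{D^c}(\Psi).$$

The matrix $B'$ accounts for $S_*$. It is supported on $\Phi$, and its entries are at most $Cw\sqrt\ell/\theta$ because $|\hat\psi|\le\sqrt{2\ell}$. We check the hypotheses of Lemma 4.

**The term $B$.** Every line of $Z$ has squared norm at most $\alpha^2\nu^2$. By (11), every line of $\Psi$ has $\ell_1$ norm at most $C\epsilon^2\nu$, so $\|\Pi_{D^c}(\Psi)\|\le C\epsilon^2\nu$. Property 1 and (4) give

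$$\|\Pi_D(Z)-\pi Z\|\le C\sqrt{n\ell}\,\gamma_2(Z)\le C\mu r\sqrt{\ell/n}\;\nu\le C\epsilon^2\nu.$$

Thus $\|B\|\le C\epsilon^2\nu$.

For the line norms, note that $|\Psi_{ij}|\le C\epsilon^2|Z_{ij}|$. Split $Z=ZV_*V_*^{\rm T}+Z(I-V_*V_*^{\rm T})$. Property 2 for the first part and Definition 1 for the second show that each row of $\Pi_D(Z)$ has norm at most $C\epsilon\alpha\nu$. Columns are treated in the same way. So every line of $B$ has norm at most $C\epsilon\alpha\nu$.

**The term $B'$.** Each line has $\ell_1$ norm at most

$$\frac{C\varrho nw\sqrt\ell}\theta=\frac{C\mu r\varrho\,\ell^2}{\epsilon^2\theta}\,\nu\le C\epsilon^2\nu.$$

**The term $N$.** By (7), an entry outside $\Phi$ has variance at most $Cw^2/(p_0\theta)$. An entry in $\Phi$ has variance at most $Cw^2\ell/(p_0\theta^2)$. Since $\varrho\ell\le\theta$, we may take

$$v=\frac{Cnw^2}{p_0\theta},\qquad b=\frac{Cw\sqrt\ell}{p_0\theta}.$$

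Substituting $w=K\mu r\nu/n$ and (3) gives $v\ell\le C\epsilon^4\nu^2$ and $b\ell\le C\epsilon^2\nu$.

Lemma 4 now shows that $X_{t+1}$ has rank at most $r$ and that $L_*-X_{t+1}$ is $\nu_{t+1}$-small. The total failure probability is at most $(2T+1)n^{-12}\le n^{-9}$. ∎

### 7.2 Proof of Theorem 3

Let $f$ be as in (2), and put $m=\max f$. Then $m\ge q\phi(0)\ge2/n$.

**(a)** On the set $\{f\ge1/n\}$, the integral of $|f'|$ is at least $2(m-1/n)\ge m$. The integral of $f+1/n$ over the same set is at most $2$. By Cauchy–Schwarz,

$$J_{P,n}(w)\ge m^2/2\ge cq^2. \tag{12}$$

**(b)** Write $f=q\phi+(1-q)h$. The function $h$ is a mixture of convolutions of centered uniform laws with $\phi$, so it is even and nonincreasing on $[0,\infty)$. Therefore $|f'|\ge q|\phi'|$, and

$$J_{P,n}(w)\ge\frac{q^2}{2m}\int\phi'^2\ge\frac{cq^2}m. \tag{13}$$

Multiplying the first inequality of (12) by the square of (13) gives $J_{P,n}(w)^3\ge cq^4$.

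**(c)** By scaling, let $Q$ be uniform on $[-1,1]$. If $q>1/2$ or $w>1$, then $m\ge c$ and (12) suffices. Otherwise $m\le q+w$, and for $x\in[1/w,\,1/w+1]$,

$$|f'(x)|\ge\frac w4\big(\phi(x-1/w)-\phi(x+1/w)\big)\ge\frac w4\big(\phi(1)-\phi(2)\big).$$

Together with (13), this gives $J_{P,n}(w)\ge c\max(q,w)^2/(q+w)\ge cq$.

**(d)** We may assume $q\le1/2$ and $Q=N(0,1)$. Take $w=q^{2/3}$. Then $f=q\phi+(1-q)\phi_s$, where $\phi_s$ is the centered Gaussian density of variance $s^2=1+q^{-4/3}$. Hence

$$J_P(w)\le2\int\frac{\phi_s'^2}{\phi_s}+4q^2\int\frac{\phi'^2}{\phi_s}\le\frac2{s^2}+Cq^2s\le Cq^{4/3}.$$

**(e)** Diakonikolas et al. (2025) use this law as a hard instance for regression. It has weights proportional to $e^{-k^2/(2s^2)}$ on $k\in\mathbb Z$, so its atom at zero has order $1/s$. Take $w^2=\log s$, $\lambda=s^2/(s^2+w^2)\ge1/2$ and $u^2=\lambda w^2$. By completing the square and applying Poisson summation, the density of $\xi+wG$ is proportional to

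$$e^{-x^2/(2(s^2+w^2))}\Big(1+2\sum_{j\ge1}e^{-2\pi^2u^2j^2}\cos(2\pi j\lambda x)\Big).$$

Since $e^{-2\pi^2u^2}\le s^{-9}$, its logarithmic derivative is $-x/(s^2+w^2)+O(s^{-9})$. Its Fisher information is therefore $O(s^{-2})$. Thus $J_P(w)\le Cs^{-2}\log s$. ∎

### 7.3 Proofs of Theorems 4 and 1

The sampling condition implies $q\ge10/n$. By Theorem 3, it also implies $J_{P,n}(w)\ge3\theta$ for all $w$. Theorem 2 then shows that all $T$ rounds are completed and that $\|X_T-L_*\|_{\max}\le\nu_T$.

The probability that some nonzero entry of $\Xi$ has modulus at most $2\nu_T$ is at most $4n^2\beta\nu_T\le4n^{-9}$. Outside this event, the final step keeps exactly the observed positions where $\Xi_{ij}=0$. These form a Bernoulli sample of density $pq$.

We now use Theorem 1 of Chen (2015). It states that, under (A1), $L_*$ is the unique completion of least nuclear norm from a Bernoulli sample of density at least $C\mu r\log^2(2n)/n$, with probability at least $1-Cn^{-c}$. Since $pq\ge pq^a$, this proves Theorem 4.

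Theorem 1 is the case $p=1$, $a=4/3$ and $\beta=n^{10}/\nu_0$. ∎

### 7.4 Proof of Theorem 5

For each $w$, the density $f$ in (2) is symmetric unimodal. Use (5) and substitute $u=f(x)$ on each half-line. This gives

$$J_P(w)-J_{P,n}(w)=\int\frac{f'^2}{f}\cdot\frac{1}{nf+1}\le2\int_0^1\frac{\sqrt{2\log(1/u)}}{nu+1}\,du\le\frac{C\ell^{3/2}}n\le\theta.$$

Suppose that the algorithm stops at $t<T$. By Theorem 2 and the scaling of Fisher information,

$$4\theta>J_P(w_t)=\frac{w_t^2}{w_t^2+\sigma^2}\,J_{P_0}\Big(\sqrt{w_t^2+\sigma^2}\Big)\ge\frac{w_t^2}{w_t^2+\sigma^2}\,J_*(P_0).$$

Since $J_*(P_0)\ge8\theta$, this implies $w_t^2\le8\theta\sigma^2/J_*(P_0)$. By (3) with $\varrho=0$,

$$\nu_t^2=\frac{w_t^2}{K^2\alpha^4}\le\frac{C\sigma^2nT\ell}{p\,J_*(P_0)}.$$

If the algorithm does not stop early, its error is at most $\nu_T=2^{-T}\nu_0$. In both cases $X-L_*$ has rank at most $2r$. The bound $\|X-L_*\|_F^2\le2r\|X-L_*\|^2$ completes the proof. ∎

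### 7.5 Proof of Theorem 6

Let $D\in\{0,1\}^{n\times r}$ be the indicator matrix of a partition of $\{1,\dots,n\}$ into $r$ equal parts. Put $h=\pi\Delta$ and

$$L_*=AD^{\rm T},\qquad A=4rhD+\Theta,\qquad\Theta\in[-h,h]^{n\times r}.$$

Since $\|\Theta\|\le h\sqrt{nr}$, the singular values of $A$ lie between $3h\sqrt{nr}$ and $5h\sqrt{nr}$. Its rows have norm at most $5rh$. Hence $L_*$ has rank $r$, satisfies (A1) with $\mu=25/9<3$, and has norm at most $5hn\le16n\Delta$.

Draw the entries of $\Theta$ independently with density $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$. This prior has Fisher information $\pi^2/h^2=\Delta^{-2}$. Each $\Theta_{ik}$ is a location parameter for $n/r$ entries, and all other observations are independent of it. The data carry Fisher information

$$p\cdot\frac nr\cdot\frac{J_{P_0}(\sigma)}{\sigma^2}=\Delta^{-2}$$

about it. The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error is at least the reciprocal of the sum of these two informations. So every entry of every estimator has Bayes squared error at least $\Delta^2/2$.

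Clip each entry of $X$ to its known interval of length $2h$. This cannot increase the error. The clipped loss $n^{-2}\|X-L_*\|_F^2$ is at most $4\pi^2\Delta^2$ and has mean at least $\Delta^2/2$. It is therefore at least $\Delta^2/4$ with probability at least $1/(16\pi^2)>1/160$. Some fixed $\Theta$ attains this probability. ∎

### 7.6 Proof of Theorem 7

Suppose that $L_*=\mathbf 1\mathbf 1^{\rm T}$ is a minimizer. Then there is a subgradient $W$ of the nuclear norm at $L_*$ that is supported on $\Omega$ and satisfies $W_{ij}\in\partial h(\Xi_{ij})$ there. Every subgradient of the nuclear norm at $L_*$ has $W\mathbf 1=\mathbf 1$.

Put $\lambda=h'(0+)\ge0$. Consider a row with $k$ correct and $m$ corrupted observations. At a correct position, $|W_{ij}|\le\lambda$. At a corrupted position, $h$ is almost surely differentiable, so $W_{ij}=\varepsilon_ja_j$ with $a_j\ge\lambda$. Given the positions and magnitudes of the errors, the $\varepsilon_j$ are independent uniform signs. A minimizer must therefore satisfy, in every row,

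$$1\le\sum_j\varepsilon_ja_j+\lambda k. \tag{14}$$

The assumptions $pn\ge C$ and $pq^2n\le c$ imply that $k\le\sqrt m/2$ with probability at least $1/2$. This follows from Markov's inequality for $k$ and Chebyshev's inequality for $m$. Conditionally on the positions and magnitudes, the Paley–Zygmund inequality and symmetry give

$$\mathbb P\Big(\sum_j\varepsilon_ja_j\le-\tfrac12\lambda\sqrt m\Big)\ge\frac3{32}.$$

Thus each row violates (14) with probability at least $3/64$. The rows are independent, which proves the first claim. For $h(x)=\lambda|x|$, the event just used does not depend on $\lambda$, which proves the second. ∎
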